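# The Exact Minimax Rate for Scalar Coefficients in Semi-parametric Functional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring the effect of irrigation on crop yield, after adjusting for daily temperature curves, leads to a quantile regression with scalar and functional covariates. This article determines how accurately the scalar coefficients can be estimated when the conditional error density depends on the curves in an arbitrary way. The covariates are Gaussian up to a component of finite rank, and the density is Hölder of order $s\in[0,1]$ in the response. Let $\nu>3/2$ be the smoothness of the slope plus the degree of ill-posedness. We prove that the minimax rate is

$$n^{-1/2}+n^{-2\nu(1+s)/(4\nu+1)},$$

with no logarithmic factor. Root-$n$ estimation is therefore possible if and only if $4\nu s\ge1$, which is half the density smoothness that the usual linearization needs. Below this threshold, every estimator fails to be root-$n$ consistent at some fixed distribution. In particular, continuity of the density, which suffices in ordinary quantile regression, does not suffice once one covariate is a curve. The rate is attained by a new method, COnvolution smoothing with a Matched Bandwidth (COMB), in which the bandwidth estimates the size of the signal left out of the fit. The method does not use $s$, and it is asymptotically normal whenever $4\nu s>1$.

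*Keywords:* Functional data analysis, Minimax lower bound, Semi-parametric model

## 1 Introduction

Whether irrigation protects a harvest in a bad year is a question about a low quantile of yield. Answering it requires an adjustment for the weather, which is recorded as a curve over the growing season. Liu, Hu, You and Cao (2025) made this adjustment for soybean yields in Kansas and found the irrigated share of land significant at three quantile levels. Such a conclusion relies on a root-$n$ normal approximation for a scalar coefficient, estimated alongside an unknown slope function.

The model is

$$Y=Z^T\alpha+\langle X,\beta\rangle+e,\qquad P(e\le 0\mid Z,X)=\tau,\tag{1}$$

where $Z\in\mathbb R^d$, $X=(X_1,\dots,X_m)$ is a vector of curves on $[0,1]$, and $\langle X,\beta\rangle=\int_0^1X^T(t)\beta(t)\,dt$. The numbers $d$, $m$ and $\tau\in(0,1)$ are fixed. We observe $n$ independent copies of $(Y,Z,X)$ and estimate one coordinate $\alpha_j$.

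Liu et al. (2025) point out that the conditional density $f(u\mid Z,X)$ of $e$ is hard to estimate, because it is a function of a curve. Without curves, this does not affect the rate. Continuity of $f$ in $u$ near zero, with the usual upper and lower bounds, gives root-$n$ normality (Koenker, 2005). We ask what is required of $f$ in model (1), and what the best rate is when the requirement fails.

Earlier work gives sufficient conditions. Cardot, Crambes and Sarda (2005) and Kato (2012) studied estimation of the slope, and Sang, Shang and Du (2022) studied inference for it. Lu, Du and Sun (2014) and Liu et al. (2025) give normal limits for the scalar coefficients. For a growing number of scalar covariates, see Belloni et al. (2019) and He et al. (2023). To our knowledge, the normal limits in this literature assume a density that is at least Lipschitz, or errors independent of the covariates. Liu et al. (2025) assume two continuous derivatives. We know of no lower bound for $\alpha_j$ in (1) beyond the parametric one.

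Two radii govern the problem. If $\beta$ has $r$ derivatives, the design has degree of ill-posedness $a$, and $\nu=r+a$, then $\beta$ can be *estimated* in prediction norm at the rate $n^{-\nu/(2\nu+1)}$. The hypothesis $\beta=0$ can be *tested* at the smaller radius

$$\omega=\omega_n=n^{-2\nu/(4\nu+1)}$$

(Ingster and Suslina, 2003; Hilgert, Mas and Verzelen, 2013). Linearizing the quantile score leaves a remainder equal to the power $1+s$ of the estimation radius, which is negligible when $2\nu s>1$. For general functionals of smoothness $1+s$ in Gaussian models, this power of the estimation radius cannot be improved (Koltchinskii and Zhilova, 2021). It is therefore a natural guess for the minimax rate in (1). For Gaussian curves, the guess is wrong.

This article makes three contributions. First, we show that the minimax rate is $n^{-1/2}+\omega_n^{1+s}$, so the testing radius replaces the estimation radius. When the density is only bounded, estimating one scalar coefficient is as hard, in rate, as detecting whether the curve has any effect. Second, the lower bound holds when the design is known and the slope is known to vanish outside a given interval. It also holds at a single fixed distribution, in the manner of Ritov and Bickel (1990). Finally, the upper bound gives convolution smoothing (Fernandes, Guerre and Horta, 2021) a statistical role. The part of the signal omitted from a fit acts as a Gaussian kernel, and smoothing with the matching bandwidth cancels the resulting bias.

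Section 2 describes the method and Section 3 states the theorems. Section 4 treats Wiener curves, and Section 5 discusses limitations. The conditions and all proofs are in the supplementary sections that follow.

## 2 COMB Method

### 2.1 Omitted Signal as a Convolution Kernel

This subsection gives the motivation only. After a preliminary fit is subtracted, the residual is approximately $R=W^T\theta_0+e$, where $W$ is a whitened vector of covariate scores. Retain a subspace $V$ of low dimension, and write $\theta_0=\vartheta_0+tu_0$, with $\vartheta_0\in V$ and $u_0$ a unit vector orthogonal to $V$. For a Gaussian design, the omitted term $tu_0^TW$ is $N(0,t^2)$ and is independent of the retained scores.

Suppose that the conditional density of $R$ near zero hardly depends on $u_0^TW$. In the score equations for $V$, the omitted term can then be replaced by $t\xi$, where $\xi$ is an independent standard normal variable. Averaging over $\xi$ gives

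$$E_\xi\,\rho_\tau(R-W^T\vartheta-h\xi)=(\rho_\tau*\mathcal K_{h})(R-W^T\vartheta)\qquad\text{at }h=t,$$

where $\rho_\tau(u)=u\{\tau-1(u<0)\}$ and $\mathcal K_h$ is the $N(0,h^2)$ density. The bandwidth thus has a correct value, which is the norm of the omitted signal.

It remains to find $V$ and to estimate $t$. A bounded function of a Gaussian vector can depend strongly on only a few directions, so a suitable $V$ exists. We prove this by an energy-increment argument of the kind used by Frieze and Kannan (1999). To estimate $t$, we use an unbiased estimate of a squared norm, as in Bickel and Ritov (1988). Its accuracy is the testing radius.

### 2.2 Estimation Procedure

Let $\mathcal S_K$ be the space of $m$-vectors of splines on $K$ equal subintervals, of a fixed order at least $\max(r,a)$. Fix $\kappa\in(1/(2\nu),1/3)$. Choose powers of two $K_1\le K_2\le K_3$, and define $\epsilon$ and $k$, by

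$$K_1\asymp n^{\frac1{2\nu+1}},\quad K_2\asymp n^{\frac2{4\nu+1}},\quad K_3\asymp n^\kappa,\quad \epsilon=n^{-\frac{\nu}{2\nu+1}}\log n,\quad k=\lceil n\omega^2\rceil .$$

Split the sample into parts $\mathcal I_1$ and $\mathcal I_2$, each of size $n_1=\lceil n/\log n\rceil$, and the remainder $\mathcal I_3$, of size $n_3$.

**Step 1 (preliminary fit).** On $\mathcal I_1$, minimize the check loss over $\mathbb R^d\times\mathcal S_{K_1}$. Call the result $(\tilde\alpha,\tilde\beta)$, and put $R=Y-Z^T\tilde\alpha-\langle X,\tilde\beta\rangle$.

Let $U\in\mathbb R^p$ consist of $Z$ followed by the inner products of $X$ with a basis of $\mathcal S_{K_3}$. Put $W=\hat\Sigma^{-1/2}U$, where $\hat\Sigma$ is the average of $UU^T$ over $\mathcal I_1$. The identity $W^T\vartheta=Z^T\alpha'+\langle X,\beta'\rangle$ matches $\vartheta\in\mathbb R^p$ with $(\alpha',\beta')\in\mathbb R^d\times\mathcal S_{K_3}$. Define $c\in\mathbb R^p$ by $c^T\vartheta=\alpha'_j$, and let $\mathcal E\subset\mathbb R^p$ be the subspace matched with $\mathbb R^d\times\mathcal S_{K_2}$.

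Write $\bar W=(W,\xi)$ and $\theta=(\vartheta,h)\in\mathbb R^{p+1}$. We regard $\mathbb R^p$ as the subspace $h=0$. Let $\mathbb E_i$ denote averaging over $\mathcal I_i$ together with exact integration over $\xi$. The smoothed loss and a subgradient of it are

$$\mathcal L_i(\theta)=\mathbb E_i\,\rho_\tau(R-\bar W^T\theta),\qquad \hat\Psi_i(\theta)=\mathbb E_i\big[\{1(R\le\bar W^T\theta)-\tau\}\bar W\big].$$

**Step 2 (retained directions).** For a subspace $V\subset\mathbb R^p$, let $\mathcal O(V)$ be the group of orthogonal maps of $\mathbb R^{p+1}$ that fix every point of $V$. Measure the asymmetry of a map $F:\mathbb R^{p+1}\to\mathbb R^{p+1}$ by

$$\mathcal D(F,V)=\sup_{\|\theta\|\le\epsilon}\ \sup_{O\in\mathcal O(V)}\|F(O\theta)-OF(\theta)\|.$$

This quantity cannot increase when $V$ is enlarged. Fix a finite family $\mathcal V$ of $3k$-dimensional subspaces such that every $3k$-dimensional subspace is the image of a member under an orthogonal map within $1/n$ of the identity. Put

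$$\hat S(\theta)=\hat\Psi_2(\theta)-\hat\Psi_2(0),\qquad \hat J=\frac1{2\epsilon}\mathbb E_2\big[1(|R|\le\epsilon)\bar W\bar W^T\big],\qquad \hat v=\hat J^{-1}c .$$

The matrix $\hat J$ is block diagonal, so $\hat v\in\mathbb R^p$. Let $V_1$ and $V_2$ minimize $\mathcal D(\hat S,\cdot)$ and $\mathcal D(\hat S-\hat J,\cdot)$ over $\mathcal V$, where $\hat J$ is viewed as a linear map. Set

$$V=V_1+V_2+\operatorname{span}\{c,\hat v\}.$$

**Step 3 (matched bandwidth).** Let $\Pi_V$ and $\Pi_V^\perp$ be the orthogonal projections onto $V$ and its complement, and let $Q$ be the orthogonal projection onto $\Pi_V^\perp\mathcal E$. With $\psi_i=1(R_i\le0)-\tau$, put

$$\hat B=\Big[\frac1{n_3(n_3-1)}\sum_{i\ne i'\in\mathcal I_3}\psi_i\psi_{i'}W_i^TQW_{i'}\Big]_+^{1/2}.$$

Solve the following problem, which is jointly convex in the coefficients and the bandwidth:

$$(\hat\vartheta,\hat h)\in\arg\min_{\vartheta\in V,\ h\in\mathbb R}\ \{\mathcal L_3(\vartheta,h)-\hat Bh\}.\tag{2}$$

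The COMB estimator is $\hat\alpha_j=\tilde\alpha_j+c^T\hat\vartheta$. It is set to zero if any step is undefined.

## 3 Large Sample Properties

Let $\mathcal P$ be the class of distributions that satisfy Conditions 1–4 of Section S1 with given constants. In brief, $(Z,X)$ is Gaussian up to a finite-rank term, $\beta$ lies in a Sobolev ball, and $\nu>3/2$. The density $f(u\mid Z,X)$ is bounded, bounded below near zero, and $s$-Hölder in $u$. It need only be measurable in $(Z,X)$. The case $s=0$ imposes no continuity.

### 3.1 Convergence Rate and Asymptotic Normality

**Theorem 1 (Convergence Rate).** For every $s\in[0,1]$, uniformly over $\mathcal P$,

$$\hat\alpha_j-\alpha_j=O_p\big(n^{-1/2}+\omega_n^{1+s}\big).$$

Define $\Sigma_1=E(UU^T)$, $\Sigma_2=E\{f(0\mid Z,X)UU^T\}$ and $\sigma_n^2=\tau(1-\tau)(\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1})_{jj}$.

**Theorem 2 (Asymptotic Normality).** If $4\nu s>1$, then $\sigma_n$ is bounded away from zero and infinity, and $\sqrt n(\hat\alpha_j-\alpha_j)/\sigma_n$ converges in distribution to $N(0,1)$, uniformly over $\mathcal P$.

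**Remark 1.** The variance has the usual sandwich form, and it need not be estimated. Apply COMB to a fixed number, at least two, of disjoint subsamples of equal size. By Theorem 2, the Student interval formed from the resulting estimates has asymptotically exact coverage.

### 3.2 Lower Bounds

Fix a law of $(Z,X)$ satisfying Conditions 1 and 2, and assume Condition 5. That condition requires $Z_j$ to be bounded and the first curve to have degree of ill-posedness exactly $a$ on an interval $I$. Let $\mathcal P_I\subset\mathcal P$ consist of the distributions with this design for which $\beta_1$ vanishes outside $I$ and $\beta_2=\dots=\beta_m=0$.

**Theorem 3 (Minimax Lower Bound).** There is a constant $c_0>0$ such that

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P_I}P\big\{|T_n-\alpha_j|\ge c_0(n^{-1/2}+\omega_n^{1+s})\big\}\ge\tfrac14,$$

where the infimum is over all estimators.

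**Theorem 4 (Lower Bound at a Fixed Distribution).** Let $T_n$ be any sequence of estimators, and let $0<r_n=o(\omega_n^{1+s})$. There is a single $P\in\mathcal P_I$, whose conditional densities are uniformly equicontinuous in $u$, such that

$$\limsup_{n\to\infty}P(|T_n-\alpha_j|>r_n)\ge\tfrac18 .$$

**Remark 2.** We have $\omega_n^{1+s}\le n^{-1/2}$ exactly when $4\nu s\ge1$. By Theorems 1, 3 and 4, this inequality is necessary and sufficient for root-$n$ estimation. The answer is the same whether root-$n$ consistency is required uniformly or only at each fixed distribution. Taking $s=0$ in Theorem 4 shows that equicontinuity of the density is insufficient, however large $\nu$ is.

The obstruction is a narrow ripple in the density of $Y$, of width $\omega_n$, whose location the statistician may even know. If $\beta=0$, the conditional quantile lies on the ripple, and the ripple moves $\alpha_j$ by order $\omega_n^{1+s}$. If $\beta$ is an undetectable signal of size $\omega_n$, the quantile crosses the ripple at random, and the effect averages to zero. The data cannot distinguish these two cases.

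## 4 An Example with Wiener Curves

Liu et al. (2025) use Wiener curves in their simulations. Let $m=1$, let $X$ be a Wiener process, and let $Z$ be bounded and independent of $X$, with $E(ZZ^T)$ nonsingular. For $\varphi\in L^2$, put $B(t)=\int_t^1\varphi$. Then

$$E\langle X,\varphi\rangle^2=\|B\|_2^2,\qquad \int\varphi g=B(0)g(0)+\int Bg'.$$

Taking $g(0)=0$ and $g'=B$ gives $\|B\|_2\le C\|\varphi\|_{-1}$, in the notation of Section S1. If $\varphi$ vanishes on $[0,t_1]$, then $B(0)^2\le\|B\|_2^2/t_1$, which gives the reverse inequality. The design conditions therefore hold with $a=1$ and any interval $I$ bounded away from zero. Our theorems apply for every $r>1/2$.

| Slope smoothness $r$ | Minimax rate at $s=0$ | Root-$n$ possible exactly when | Linearization requires |
|---|---|---|---|
| 1 | $n^{-4/9}$ | $s\ge1/8$ | $s>1/4$ |
| 2 | $n^{-6/13}$ | $s\ge1/12$ | $s>1/6$ |
| 4 | $n^{-10/21}$ | $s\ge1/20$ | $s>1/10$ |

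## 5 Conclusions and Discussion

We have found the minimax rate for a scalar coefficient in model (1), and the exact density smoothness needed for root-$n$ estimation. The unknown density has a cost that cannot be removed by knowing the design or by confining the slope to a short interval. That cost is set by the difficulty of testing the slope, and a matched bandwidth attains it.

COMB is a theoretical construction. Problem (2) is convex, but Step 2 is an exhaustive search, and the tuning uses $\nu$. We do not know whether a polynomial-time method attains the rate when $2\nu s<1$. The proofs also use rotational symmetry, so we make no claim for designs outside Condition 1, or for $\nu\le3/2$.

---

# Supplementary Materials

## S1 Conditions

Let $\mathcal H^x$ be the $L^2$-Sobolev space of order $x$ on $[0,1]$, and put $\|\varphi\|_{-a}=\sup\{\int\varphi g:\|g\|_{\mathcal H^a}\le1\}$. Norms of vectors of functions are summed over components. The prediction norm is

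$$\|(\alpha',\beta')\|_P=\{E(Z^T\alpha'+\langle X,\beta'\rangle)^2\}^{1/2}.$$

**Condition 1.** $(Z,X)=\sum_{i=1}^{d_0}\zeta_i\Lambda_i+G$, where $d_0$ is fixed, the $\Lambda_i\in\mathbb R^d\times(L^2)^m$ are nonrandom, and $G$ is a centered Gaussian element independent of $\zeta$. The sub-Gaussian norm satisfies $\|w^T\zeta\|_{\psi_2}\le C_0\|w^T\zeta\|_{L^2}$ for all $w$.

**Condition 2.** The prediction norm vanishes only at zero, and for some $a>0$,

$$C_0^{-1}\|\alpha'\|\le\|(\alpha',\beta')\|_P\le C_0(\|\alpha'\|+\|\beta'\|_{-a})\quad\text{for all }(\alpha',\beta').$$

**Condition 3.** $\|\beta\|_{\mathcal H^r}\le M$, where $r\ge0$ and $\nu=r+a>3/2$.

**Condition 4.** The error in (1) has a conditional density satisfying

- $f(u\mid Z,X)\le L$ for all $u$;
- $f(u\mid Z,X)\ge l>0$ for $|u|\le1$;
- $|f(u\mid Z,X)-f(u'\mid Z,X)|\le L|u-u'|^s$ for all $u\ne u'$.

**Condition 5 (lower bounds only).**

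1. $Z_j$ is bounded.
2. Let $G_1$ be the Gaussian part of $X_1$. There is an open interval $I$ such that $\operatorname{Var}(\int G_1\varphi)\ge C_0^{-2}\|\varphi\|_{-a}^2$ for all $\varphi$ supported in $I$.
3. Some Lipschitz density with $\tau$-quantile zero satisfies Condition 4 with constants $L'<L$ and $l'>l$.

**Remark S1.** Condition 1 allows jointly Gaussian covariates with an intercept. It also allows any sub-Gaussian $Z$ when $X$ given $Z$ is Gaussian, with fixed covariance and mean linear in $Z$. None of $\Lambda_i$, the law of $\zeta$ or the covariance of $G$ is assumed known. The first inequality in Condition 2 rules out collinearity between $Z$ and $X$.

Condition 2 takes the place of the assumption in Liu et al. (2025) that all eigenvalues of the B-spline Gram matrix have order $K^{-1}$. We cannot use that assumption for square-integrable curves. By Cauchy–Schwarz, the B-splines $B_i$ satisfy $\sum_iE(\int X_1B_i)^2\le CK^{-1}E\|X_1\|_2^2$, so the smallest eigenvalue is $O(K^{-2})$.

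## S2 Some Lemmas

Throughout, $n$ is large and $C$ is a constant that may change from line to line. In Lemmas 1–6 and in the proofs of Theorems 1 and 2, all bounds are uniform over $\mathcal P$.

Since $\kappa\nu>1/2$, $\kappa<1/3$ and $\nu/(2\nu+1)>3/8$, we can fix $\delta=n^{-1/2-\iota}$, with $\iota>0$, such that

$$K_3^{-\nu}+(\log n)^3\{(p\epsilon/n)^{1/2}+p^{3/2}/n\}=o(\delta).\tag{S1}$$

Put $\bar\epsilon=\epsilon\log n$ and $\Delta_x=\bar\epsilon^{1+x}k^{-1/2}+\delta$. Up to logarithms, $(\bar\epsilon/\omega)^2$ equals $k^{2\nu/(2\nu+1)}$. Hence $\bar\epsilon^{1+x}k^{-1/2}=o(\omega^{1+x})$ whenever $2\nu x<1$. Apply this with $x=0$ and with $x=\min\{s,1/(4\nu)\}$, noting that $\omega^{1+1/(4\nu)}=n^{-1/2}$. We obtain

$$\Delta_0=o(\omega),\qquad \Delta_s=o(\omega^{1+s}+n^{-1/2}).\tag{S2}$$

Let $g_K$ denote the $L^2$ projection of $g$ onto the splines with $K$ subintervals. Then $\|g-g_K\|_2\le CK^{-x}\|g\|_{\mathcal H^x}$ for $x$ up to the spline order (Schumaker, 2007). Since $\int(\beta-\beta_K)g=\int(\beta-\beta_K)(g-g_K)$, Conditions 2 and 3 give

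$$\|(0,\beta-\beta_K)\|_P\le CK^{-\nu}.\tag{S3}$$

We use two published inequalities.

**(I1)** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1.) Let $\mathcal F$ be a suitably measurable class with envelope $F$. Suppose its uniform $L^2$ covering numbers at relative radius $x$ are at most $(A/x)^v$, with $A\ge e$ and $v\ge1$. If $\sup_{\phi\in\mathcal F}E\phi^2\le\sigma^2\le EF^2$ and $\ell=\log(A\|F\|_{L^2}/\sigma)$, then for a sample of size $n'$,

$$E\sup_{\phi\in\mathcal F}|(P_{n'}-P)\phi|\le C\{\sigma(v\ell/n')^{1/2}+v\ell\,\|\max_iF_i\|_{L^2}/n'\}.$$

**(I2)** (Tropp, 2016, Theorem I.) For independent centered symmetric $q\times q$ matrices $A_i$,

$$E\Big\|\sum_iA_i\Big\|\le C\Big\{\Big(\log(2q)\,\Big\|\sum_iEA_i^2\Big\|\Big)^{1/2}+\log(2q)\,\big(E\max_i\|A_i\|^2\big)^{1/2}\Big\}.$$

In the first lemma, $W$ and $R$ are generic.

**Lemma 1.** Let $W\in\mathbb R^q$, $q\le n$, be a linear function of $(Z,X,\xi)$ with $I/2\preceq EWW^T\preceq2I$. Let $R=W^T\theta_0+\eta+e$, where $\eta$ is a function of $(Z,X)$ and $\max(\|\theta_0\|,\|\eta\|_{L^2})\le\epsilon$. Define

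$$g(y)=f(y-W^T\theta_0-\eta\mid Z,X),\qquad \bar g=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}g(y)\,dy,$$

$$\Psi(\theta)=E[\{1(R\le W^T\theta)-\tau\}W],\qquad J(\theta,\theta')=\int_0^1E\big[g\big(W^T\{\theta+x(\theta'-\theta)\}\big)WW^T\big]dx .$$

Put $J(\theta)=J(\theta,\theta)$, $\bar J=E(\bar gWW^T)$ and $J_0=E\{f(0\mid Z,X)WW^T\}$. The following hold for $\|\theta\|,\|\theta'\|\le3\epsilon$.

(i) $\|\Psi(\theta_0)\|\le C\|\eta\|_{L^2}$, and $\Psi(\theta')-\Psi(\theta)=J(\theta,\theta')(\theta'-\theta)$.

(ii) The eigenvalues of $J(\theta,\theta')$, $\bar J$ and $J_0$ lie in $[C^{-1},C]$. Moreover,

$$\|J(\theta,\theta')-J(\theta)\|+\|J(\theta')-J(\theta)\|\le C\|\theta'-\theta\|^s,\qquad \|J(\theta)-\bar J\|+\|\bar J-J_0\|\le C\epsilon^s.$$

(iii) Let $\hat\Psi$ be the empirical version of $\Psi$ from $n'\le n$ observations, with or without integration over $\xi$. For fixed $\theta$,

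$$E\sup_{\|\theta'-\theta\|\le\epsilon}\|(\hat\Psi-\Psi)(\theta')-(\hat\Psi-\Psi)(\theta)\|\le C\{(q\epsilon\log n/n')^{1/2}+q^{3/2}\log^2n/n'\}.$$

For a fixed orthogonal projection $\Pi$, $E\|\Pi(\hat\Psi-\Psi)(\theta)\|^2\le2\operatorname{rank}(\Pi)/n'$.

*Proof.* By Condition 1, $\|w^TW\|_{\psi_2}\le C$ for unit vectors $w$. The function $g$ is the conditional density of $R$.

(i) The conditional probability of $\{R\le W^T\theta_0\}$ differs from $\tau$ by at most $L|\eta|$. This gives the first claim. For the second, integrate $g$ from $W^T\theta$ to $W^T\theta'$.

(ii) The upper bounds follow from $g\le L$. At each argument appearing in these matrices, $g\ge l$ outside an event of probability $O(\epsilon^2)$. Since $E(w^TW)^4\le C$, that event contributes $o(1)$ to the quadratic form, which proves the lower bounds. The remaining bounds follow from the Hölder condition and Cauchy–Schwarz.

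(iii) Consider the functions $w^TW\{1(R\le W^T\theta')-1(R\le W^T\theta)\}$, with $\|w\|=1$. They are products of linear functions and differences of half-space indicators, so (I1) applies with $v\le Cq$ and $A\le C$. Their second moments are at most $LE\{(w^TW)^2|W^T(\theta'-\theta)|\}\le C\epsilon$. The envelope $F=\max(\|W\|,1)$ satisfies $\|\max_iF_i\|_{L^2}\le C(q\log n)^{1/2}$. This proves the first bound, and the second is a variance calculation. By Jensen's inequality, integration over $\xi$ preserves both. ∎

**Lemma 2.** Let $\mathcal L$ be a convex function on a Euclidean space, with a subgradient $\mathcal G(\theta)$ at each $\theta$. If $\mathcal G(\theta)^T(\theta-\theta^\circ)>0$ on a sphere centered at $\theta^\circ$, then $\mathcal L$ attains its minimum, and every minimizer lies in the closed ball bounded by that sphere.

*Proof.* For $\theta'$ outside the ball, let $\theta$ be the point where the segment from $\theta^\circ$ to $\theta'$ meets the sphere. Then $\mathcal L(\theta')\ge\mathcal L(\theta)+\mathcal G(\theta)^T(\theta'-\theta)>\mathcal L(\theta)$. ∎

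We now return to the notation of Section 2.2.

**Lemma 3.** With probability tending to one, Step 1 gives $R=W^T\theta_0+\eta+e$, where $\theta_0\in\mathbb R^p$, $c^T\theta_0=\alpha_j-\tilde\alpha_j$, and

$$\|\theta_0\|\le\epsilon,\quad \|\eta\|_{L^2}\le\delta,\quad \operatorname{dist}(\theta_0,\mathcal E)\le C\omega,\quad \epsilon\|EWW^T-I\|\le\delta,\quad C^{-1}\le\|c\|\le C .$$

Expectations here are over a new observation.

*Proof.* By (I2), $\|\Sigma_1^{-1/2}\hat\Sigma\Sigma_1^{-1/2}-I\|=O_p\{(p/n)^{1/2}\log n\}$. With (S1), this proves the bound on $EWW^T$. In particular, $\|\vartheta\|$ is equivalent to the prediction norm of the matched pair. Condition 2 then gives $\|c\|\le C$. Applying $c^T$ to the vector that represents $Z_j$ gives $\|c\|\ge C^{-1}$.

Next, apply Lemma 1 to the exactly whitened scores for $\mathbb R^d\times\mathcal S_{K_1}$, with the parameter centered at $(\alpha,\beta_{K_1})$. By (S3), the empirical score at the center has norm

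$$O_p\{K_1^{-\nu}+(K_1/n_1)^{1/2}\}=O_p\{\epsilon(\log n)^{-1/2}\}.$$

Its centered increments are $o_p(\delta)$. Lemma 1(ii) and Lemma 2 therefore place $(\tilde\alpha,\tilde\beta)$ within prediction distance $\epsilon(\log n)^{-1/4}$ of the center, with probability tending to one.

Let $\theta_0$ represent $(\alpha-\tilde\alpha,\beta_{K_3}-\tilde\beta)$, and let $\eta=\langle X,\beta-\beta_{K_3}\rangle$. The remaining claims follow from (S1), (S3), $\tilde\beta\in\mathcal S_{K_2}$ and $K_2^{-\nu}\asymp\omega$. ∎

From now on, we condition on $\mathcal I_1$ and work on this event. The symbols $g,\bar g,\Psi,J,\bar J,J_0$ refer to Lemma 1 applied to $(R,\bar W)$. The next lemma shows that a small subspace captures almost all asymmetry.

**Lemma 4.** Let $\chi(y)$ be a jointly measurable function of $(y,Z,X)$. Suppose $|\chi(y)|\le L$ for all $y$, and $|\chi(y)|\le\lambda$ for $|y|\le\bar\epsilon$. Put

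$$F(\theta)=E\Big[\bar W\int_0^{\bar W^T\theta}\chi(y)\,dy\Big].$$

Then $\min_{V\in\mathcal V}\mathcal D(F,V)\le C(\lambda\bar\epsilon k^{-1/2}+\delta)$.

*Proof.* **(1) Reduction to exact symmetry.** Let $W^*=(EWW^T)^{-1/2}W$ and $\bar W^*=(W^*,\xi)$. Define $F^*$ as $F$, with $\bar W^*$ in place of $\bar W$. Both maps are $C$-Lipschitz and vanish at zero. If $A=(E\bar W\bar W^T)^{1/2}$, then $F(\theta)=AF^*(A\theta)$. By Lemma 3, $\|F-F^*\|\le C\delta$ on the ball of radius $\epsilon$.

Condition 1 gives $W^*=\Lambda^*\zeta+G^*$, with $G^*$ centered Gaussian and independent of $\zeta$. Let $V_0$ be the range of $\Lambda^*$, so $\dim V_0\le d_0$. Since $EW^*W^{*T}=I$, the vector $\Pi_{V_0}^\perp W^*=\Pi_{V_0}^\perp G^*$ is standard Gaussian on $V_0^\perp$ and is uncorrelated with $\Pi_{V_0}G^*$. It is therefore independent of $\Pi_{V_0}W^*$. Consequently, $O\bar W^*$ has the law of $\bar W^*$ whenever $V\supset V_0$ and $O\in\mathcal O(V)$.

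**(2) Choice of subspace.** Put

$$\chi_V(y)=E\{\chi(y)\mid\Pi_VW^*\},\qquad \operatorname{En}(V)=\int_{-\bar\epsilon}^{\bar\epsilon}E\chi_V(y)^2\,dy\in[0,2\bar\epsilon\lambda^2].$$

Start from $V_0$. Whenever adding at most two dimensions raises $\operatorname{En}$ by more than $2\bar\epsilon\lambda^2/k$, add them. The process stops within $k$ steps, at a subspace $V$ of dimension at most $d_0+2k\le3k$. For every $V'\supset V$ with $\dim V'\le\dim V+2$, orthogonality of conditional expectations gives

$$\int_{-\bar\epsilon}^{\bar\epsilon}E\{\chi_{V'}(y)-\chi_V(y)\}^2dy=\operatorname{En}(V')-\operatorname{En}(V)\le2\bar\epsilon\lambda^2/k.\tag{S4}$$

**(3) Comparison with an equivariant map.** Define $F_V$ as $F^*$, with $\chi_V$ in place of $\chi$. For $O\in\mathcal O(V)$, replacing $\bar W^*$ by $O\bar W^*$ leaves both its law and $\chi_V$ unchanged. Hence $F_V(O\theta)=OF_V(\theta)$.

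Fix $\|\theta\|\le\epsilon$ and a unit vector $w\in\mathbb R^{p+1}$. Let $V'$ be spanned by $V$ and the projections of $\theta$ and $w$ onto $\mathbb R^p$. Conditioning on $(\Pi_{V'}W^*,\xi)$ gives

$$w^T\{F^*(\theta)-F_V(\theta)\}=E\Big[w^T\bar W^*\int_0^{\theta^T\bar W^*}(\chi_{V'}-\chi_V)(y)\,dy\Big].$$

By Cauchy–Schwarz in $y$, then in the expectation, and by (S4), the event $|\theta^T\bar W^*|\le\bar\epsilon$ contributes at most $\sqrt2\lambda\bar\epsilon k^{-1/2}$. Its complement has probability at most $2\exp(-\log^2n/C)$ and contributes $o(\delta)$. Thus $\mathcal D(F,V)\le C(\lambda\bar\epsilon k^{-1/2}+\delta)$.

Finally, enlarge $V$ to dimension $3k$ and replace it by a nearby member of $\mathcal V$. The two groups $\mathcal O(\cdot)$ are conjugate by a map within $1/n$ of the identity. Since $F$ is Lipschitz and $F(0)=0$, the replacement costs at most $C\epsilon/n$. ∎

Now let $V$ be the subspace chosen in Step 2. Write $\theta_0=\vartheta_0+tu_0$, where $\vartheta_0\in V$, $t\ge0$, and $u_0\in\mathbb R^p$ is a unit vector orthogonal to $V$. Let $u_\xi$ be the last coordinate vector of $\mathbb R^{p+1}$, and put

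$$\theta_*=\vartheta_0+tu_\xi,\qquad b=\Psi(0)\in\mathbb R^p,\qquad \Gamma=u_\xi^T\Psi(\theta_*).$$

The point $\theta_*$ has the correct retained coefficients and the bandwidth $t$. Since $c\in V$, we have $c^T\theta_*=c^T\theta_0$.

**Lemma 5.** With probability tending to one, $\epsilon\|\hat J-\bar J\|\le\delta$, $\|\hat v\|\le C$, and

(a) $\|\Pi_V\Psi(\theta_*)\|\le C\Delta_0$;

(b) $|\hat v^T\Psi(\theta_*)|\le C\Delta_s$;

(c) $C^{-1}t\le\Gamma\le Ct$ and $\|\Pi_V^\perp b+\Gamma u_0\|\le C\Delta_0$.

*Proof.* Put $S=\Psi-b$. The matrices $A_i=1(|R_i|\le\epsilon)\bar W_i\bar W_i^T$ satisfy $\|EA_i^2\|\le Cp\epsilon$ and $(E\max_i\|A_i\|^2)^{1/2}\le Cp\log n$. Thus (I2), Jensen's inequality, Lemma 1(iii) and (S1) give, with probability tending to one,

$$\sup_{\|\theta\|\le\epsilon}\|\hat S(\theta)-S(\theta)\|+\epsilon\|\hat J-\bar J\|\le\delta .$$

Since $\delta=o(\epsilon)$, this also bounds $\hat v$.

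Lemma 4 applies to $S$ with $\chi=g$ and $\lambda=L$. It applies to $N=S-\bar J$ with $\chi=g-\bar g$ and $\lambda=L(2\bar\epsilon)^s$. Passing between a population map and its estimate changes $\mathcal D$ by at most $2\delta$. The choice of $V_1$ and $V_2$, and monotonicity of $\mathcal D$, therefore give

$$\mathcal D(S,V)\le C\Delta_0,\qquad \mathcal D(N,V)\le C\Delta_s.\tag{S5}$$

By Lemma 1(i), $S(\theta_0)=-b+O(\delta)$. Let $O\in\mathcal O(V)$ exchange $u_0$ and $u_\xi$ and fix their orthogonal complement. Then $O\theta_0=\theta_*$, so

$$\Psi(\theta_*)=b+S(O\theta_0)=b-Ob+O(\Delta_0).$$

Projecting onto $V$ proves (a). Projecting onto $u_\xi$ gives $\Gamma=-u_0^Tb+O(\Delta_0)$.

Now apply (S5) to the map that fixes $V+\operatorname{span}\{u_0\}$ and changes sign on its complement. This map fixes $\theta_0$, so the component of $b$ in that complement is $O(\Delta_0)$. This proves the second claim in (c). Independence of $\xi$ gives $u_\xi^T\Psi(\vartheta_0)=0$. Hence $\Gamma=t\,u_\xi^TJ(\vartheta_0,\theta_*)u_\xi$, and the first claim in (c) follows from Lemma 1(ii).

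For (b), use $\hat v^TO=\hat v^T$ to write

$$\hat v^T\Psi(\theta_*)=\hat v^T\bar J(\theta_*-\theta_0)+\hat v^T\{N(O\theta_0)-ON(\theta_0)\}+O(\delta).$$

The first term is $c^T(\theta_*-\theta_0)+O(\delta)=O(\delta)$. The second is $O(\Delta_s)$ by (S5). ∎

We now condition on $\mathcal I_2$ as well, and work on the event of Lemma 5.

**Lemma 6.** $\displaystyle |\hat B-\Gamma|=O_p\Big(\frac{\omega^2}{t+\omega}+n^{-1/2}+\Delta_0\Big)$.

*Proof.* Put $B=\|Qb\|$. By Lemma 3, $tu_0$ is within $C\omega$ of $\Pi_V^\perp\mathcal E$. Therefore

$$0\le1-\|Qu_0\|\le1-\|Qu_0\|^2\le\min(1,C\omega^2/t^2).$$

Lemma 5(c) now gives

$$|B-\Gamma|\le C\{\omega^2/(t+\omega)+\Delta_0\}.\tag{S6}$$

In particular, $t+\omega\le C(B+\omega)$.

The vectors $\psi_iQW_i$ have mean $Qb$ and covariance at most $2Q$. The U-statistic that defines $\hat B^2$ is thus unbiased for $B^2$, with variance at most

$$C(B^2/n+\operatorname{rank}(Q)/n^2)\le C(B^2/n+\omega^4).$$

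Hence $|\hat B^2-B^2|=O_p(Bn^{-1/2}+\omega^2)$. Use $|\hat B-B|\le|\hat B^2-B^2|/B$ when $B\ge\omega$, and $|\hat B-B|\le|\hat B^2-B^2|^{1/2}$ otherwise. This gives $|\hat B-B|=O_p\{n^{-1/2}+\omega^2/(B+\omega)\}$. Combine this with (S6). ∎

The last lemma supplies the lower bounds. Call a distribution in $\mathcal P_I$ *interior* if

- $\|\beta\|_{\mathcal H^r}<M$;
- $f$ is uniformly Lipschitz in $u$ and satisfies Condition 4 with some $L'<L$ and $l'>l$;
- $f$ depends on $(Z,X)$ only through a vector $T$ of finitely many continuous linear functionals, which include $Z$.

Interior distributions exist by Condition 5. Define

$$\mathrm d(P,P')=\|\alpha-\alpha'\|+\|\beta-\beta'\|_{\mathcal H^r}+\sup|f-f'|+\operatorname{TV}(P,P').$$

**Lemma 7.** Let $P_0$ be interior and let $\eta_0>0$. There is $c_0>0$ with the following property. For all large $n$ and every estimator $T_n$, some interior $P$ satisfies $\mathrm d(P,P_0)\le\eta_0$ and

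$$P\{|T_n-\alpha_j(P)|\ge c_0\omega^{1+s}\}\ge\tfrac14 .$$

*Proof.* Here constants may depend on $P_0$ and the design. We use the mixture method of Ingster and Suslina (2003).

**(1) Slope perturbations.** Let $q=\lceil n^{2/(4\nu+1)}\rceil$. Take the span of $2q$ disjointly supported translates, inside $I$, of a fixed smooth bump rescaled to width of order $1/q$. On this space, $\|\varphi\|_{\mathcal H^x}\le C_xq^x\|\varphi\|_2$ for $x\ge0$. This follows by scaling for integer $x$ and by interpolation otherwise. Also $\|\varphi\|_{-a}\ge\|\varphi\|_2^2/\|\varphi\|_{\mathcal H^a}$. Condition 5 therefore gives

$$\|\varphi\|_{\mathcal H^r}\le Cq^\nu\operatorname{Var}\Big(\int G_1\varphi\Big)^{1/2}.$$

A bounded number of linear constraints on $\varphi$ make $\int X_1\varphi$ equal to $\int G_1\varphi$ and uncorrelated with the Gaussian part of $T$. We can thus choose $\varphi_1,\dots,\varphi_q$ in the space such that the variables $\xi_i=\int X_1\varphi_i$ are independent, standard normal, and independent of $T$.

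Put $h=c_1\omega$. For a unit vector $\gamma\in\mathbb R^q$, add $h\sum_i\gamma_i\varphi_i$ to the first slope of $P_0$. The perturbation has $\mathcal H^r$ norm at most $Cc_1$. It adds $u=h\sum_i\gamma_i\xi_i\sim N(0,h^2)$ to the linear predictor.

**(2) Conditional distributions.** Let $y$ denote the response minus its conditional quantile under $P_0$. Let $F_0(y)$ and $f_0(y)$ be its conditional distribution function and density, both given $T$. Fix two smooth, compactly supported functions:

- $\mathsf g$ equals one near zero and satisfies $E\mathsf g(\xi_1)=0$;
- $\mathsf b$ equals one on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$.

Put $A=c_2h^{1+s}$ and $w=\tau-F_0(AZ_j)$, so that $|w|\le CA$. Define $P_1$ by the conditional distribution function

$$F_1(y)=F_0(y)+w\,\mathsf g(y/h).$$

For small $c_2$, we have $\mathsf g(AZ_j/h)=1$, so $F_1(AZ_j)=\tau$. Thus $P_1$ has the slope of $P_0$, and its coefficient $\alpha_j$ is larger by $A$.

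Define $P_\gamma$ by

$$F_\gamma(y)=\begin{cases}F_1(y)+\{\tau-F_1(u)\}\,\mathsf b(y),&|u|\le\sqrt h,\\ F_0(y-u),&|u|>\sqrt h.\end{cases}$$

In both cases $F_\gamma(u)=\tau$. Thus $P_\gamma$ has the perturbed slope and the same $\alpha$ as $P_0$.

We check that these laws are interior. The density term $w\mathsf g'(y/h)/h$ has supremum norm and $s$-Hölder seminorm at most $Cc_2$. The term involving $\mathsf b'$ is $O(\sqrt h)$ in both senses. Both terms integrate to zero and are supported in $[-1/2,1/2]$, where $f_0>l$. Recentering at the new quantile translates the density by $O(\sqrt h)$. This preserves its Hölder seminorm and changes $f_0$ uniformly by $O(\sqrt h)$. The total variation distances to $P_0$ tend to zero. Hence, for small $c_1,c_2$ and large $n$, all these laws are interior and within $\eta_0$ of $P_0$.

**(3) Indistinguishability.** Put $\lambda_\gamma=\{\tau-F_1(u)\}1(|u|\le\sqrt h)$, and let $\tilde P_\gamma$ have conditional distribution function $F_1+\lambda_\gamma\mathsf b$. Then

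$$\operatorname{TV}(P_\gamma^n,\tilde P_\gamma^n)\le nP(|u|>\sqrt h)\to0.$$

Let $\gamma$ and $\gamma'$ be independent and uniform on the sphere. The chi-squared divergence of $\int\tilde P_\gamma^n\,d\gamma$ from $P_1^n$ equals $E(1+\pi_{\gamma,\gamma'})^n-1$, where

$$\pi_{\gamma,\gamma'}=E\Big[\lambda_\gamma\lambda_{\gamma'}\int\frac{\mathsf b'(y)^2}{F_1'(y)}\,dy\Big].$$

The inner integral is a bounded function of $T$.

We have $E(\lambda_\gamma^2\mid T)\le Ch^2$. Because $f_0$ is Lipschitz, $Eu=0$ and $E\mathsf g(u/h)=0$, we also have $|E(\lambda_\gamma\mid T)|\le Ch^2$. Given $T$, the variables $\lambda_\gamma$ and $\lambda_{\gamma'}$ are the same function of two standard normals with correlation $\gamma^T\gamma'$. By Hermite expansion, their conditional covariance is at most $|\gamma^T\gamma'|$ times their conditional variance in absolute value. Hence

$$|\pi_{\gamma,\gamma'}|\le Ch^4+Ch^2|\gamma^T\gamma'|.$$

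Now $nh^4\to0$ and $nh^2\le c_1^2\sqrt q$. The variable $\sqrt q\,\gamma^T\gamma'$ has bounded sub-Gaussian norm. The divergence is therefore at most $Cc_1^2+o(1)$ for small $c_1$. Choose $c_1$ so that $\operatorname{TV}(P_1^n,\int P_\gamma^n\,d\gamma)\le1/2$ for large $n$.

Every test between these two laws then has error probabilities summing to at least $1/2$. The values of $\alpha_j$ differ by $A$. So, under $P_1$ or some $P_\gamma$, the estimator errs by at least $A/2$ with probability at least $1/4$. ∎

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

Work on the events of Lemmas 3 and 5. Let $\bar V=V+\operatorname{span}\{u_\xi\}$, with orthogonal projection $\bar\Pi$. On $\bar V$, the objective in (2) has the subgradient $\mathcal G(\theta)=\bar\Pi\hat\Psi_3(\theta)-\hat Bu_\xi$, and

$$\mathcal G(\theta_*)=\bar\Pi(\hat\Psi_3-\Psi)(\theta_*)+\Pi_V\Psi(\theta_*)+(\Gamma-\hat B)u_\xi.\tag{S7}$$

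Since $\dim\bar V\le6k+3\le Cn\omega^2$, Lemmas 1(iii), 5 and 6, with (S2), give $\|\mathcal G(\theta_*)\|=O_p(\omega)$. Lemma 1 also gives, uniformly over $\theta\in\bar V$ with $\|\theta-\theta_*\|\le\epsilon$,

$$\mathcal G(\theta)=\mathcal G(\theta_*)+\bar\Pi J(\theta_*,\theta)(\theta-\theta_*)+O_p(\delta).\tag{S8}$$

**(1) The case $s=0$.** The matrix $J(\theta_*,\theta)$ is bounded below. Apply Lemma 2 on a sphere around $\theta_*$ whose radius is a large multiple of $\omega$. It shows that $\hat\theta=(\hat\vartheta,\hat h)$ exists with probability tending to one, and that $\|\hat\theta-\theta_*\|=O_p(\omega)$. Since $\hat\alpha_j-\alpha_j=c^T(\hat\theta-\theta_*)$, the theorem follows for $s=0$.

**(2) Linearization for $s>0$.** Let $J_*$ be the restriction of $\bar\Pi J(\theta_*)$ to $\bar V$. Put $\theta^\circ=\theta_*-J_*^{-1}\mathcal G(\theta_*)$, so that $\|\theta^\circ-\theta_*\|=O_p(\omega)$. By (S8) and Lemma 1(ii), uniformly over $\theta\in\bar V$ with $\|\theta-\theta^\circ\|\le\omega$,

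$$\mathcal G(\theta)=J_*(\theta-\theta^\circ)+O_p(\omega^{1+s}+\delta).$$

Since $\omega^{1+s}+\delta=o(\omega)$, Lemma 2 gives $\hat\theta=\theta^\circ+O_p(\omega^{1+s}+\delta)$. With $v_*=J_*^{-1}c$, we obtain

$$\hat\alpha_j-\alpha_j=-v_*^T\mathcal G(\theta_*)+O_p(\omega^{1+s}+\delta).\tag{S9}$$

**(3) Two bounds on $v_*$.** Because $c$ and $\hat v$ lie in $V$, we have $J_*(v_*-\hat v)=\bar\Pi\{\hat J-J(\theta_*)\}\hat v$. Lemmas 1(ii) and 5 give

$$\|v_*-\hat v\|\le C(\epsilon^s+\delta/\epsilon).\tag{S10}$$

Independence of $\xi$ gives $u_\xi^TJ(\vartheta_0)\Pi_V=0$. Hence $\|u_\xi^TJ(\theta_*)\Pi_V\|\le Ct^s$. The last coordinate of the equation $J_*v_*=c$ has right side zero, and $u_\xi^TJ_*u_\xi\ge C^{-1}$. Therefore

$$|u_\xi^Tv_*|\le Ct^s.\tag{S11}$$

**(4) The three terms of (S7).** By Lemma 5(a), Lemma 5(b), (S10) and $\Delta_0\le\epsilon$,

$$|v_*^T\Pi_V\Psi(\theta_*)|\le C\Delta_s+C(\epsilon^s+\delta/\epsilon)\Delta_0\le C\Delta_s .$$

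Next, $t\le\epsilon$ and $t^s\omega^2/(t+\omega)\le\omega^{1+s}$. By Lemma 6 and (S11),

$$|u_\xi^Tv_*|\,|\Gamma-\hat B|=O_p(\omega^{1+s}+\epsilon^sn^{-1/2}+\Delta_s).$$

Substituting these bounds in (S9) and using (S2) gives

$$\hat\alpha_j-\alpha_j=-v_*^T(\hat\Psi_3-\Psi)(\theta_*)+O_p(\omega^{1+s})+o_p(n^{-1/2}).\tag{S12}$$

The vectors $v_*$ and $\theta_*$ do not depend on $\mathcal I_3$, and $\|v_*\|\le C$. The first term in (S12) is thus a centered average with variance $O(1/n)$. This proves the theorem. ∎

### S3.2 Proof of Theorem 2

Here $\omega^{1+s}=o(n^{-1/2})$. Put $v_0=J_0^{-1}c$, which lies in $\mathbb R^p$. By (S10) and Lemmas 1(ii) and 5, $\|v_*-v_0\|=o(1)$. The second moment of

$$v_*^T\bar W\{1(R\le\bar W^T\theta_*)-\tau\}-v_0^TW\{1(e\le0)-\tau\}$$

is at most

$$C\|v_*-v_0\|^2+CE\{(v_0^TW)^2|\bar W^T(\theta_*-\theta_0)-\eta|\}=o(1).$$

Integration over $\xi$ does not increase it. Undoing the whitening shows that $v_0^TW=(\Sigma_2^{-1}U)_j$. Hence (S12) becomes

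$$\hat\alpha_j-\alpha_j=\frac1{n_3}\sum_{i\in\mathcal I_3}(\Sigma_2^{-1}U_i)_j\{\tau-1(e_i\le0)\}+o_p(n^{-1/2}).$$

The summands are independent and centered. Their variance is $\sigma_n^2=\tau(1-\tau)v_0^TE(WW^T)v_0$, which lies between two positive constants by Lemmas 1(ii) and 3. Their third absolute moments are bounded, and $n_3/n\to1$. The Berry–Esseen theorem completes the proof. ∎

### S3.3 Proof of Theorem 3

Lemma 7 gives the term $\omega^{1+s}$. For the term $n^{-1/2}$, take an interior $P_0$ and put $A=c_1n^{-1/2}$. In the notation of Lemma 7, compare $F_0$ with

$$F_0(y)+\{\tau-F_0(AZ_j)\}\,\mathsf b(y).$$

The second law belongs to $\mathcal P_I$ for large $n$, and its coefficient $\alpha_j$ is larger by $A$. The chi-squared divergence for one observation is at most $CA^2$. For small $c_1$, the $n$-fold products are therefore within $1/2$ in total variation, and the testing argument of Lemma 7 applies. The larger of the two lower bounds is at least half their sum. ∎

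### S3.4 Proof of Theorem 4

Start from an interior law $P^{(0)}$. Given $P^{(i-1)}$ and sample sizes $N_1<\dots<N_{i-1}$, put

$$\eta_i=2^{-i}\min\Big\{1,\ \min_{i'<i}r_{N_{i'}},\ \min_{i'<i}\frac1{8N_{i'}}\Big\}.$$

Apply Lemma 7 to $P^{(i-1)}$ with tolerance $\eta_i$. Since $r_n=o(\omega_n^{1+s})$, there are $N_i>N_{i-1}$ and an interior $P^{(i)}$ such that $\mathrm d(P^{(i)},P^{(i-1)})\le\eta_i$ and

$$P^{(i)}\{|T_{N_i}-\alpha_j(P^{(i)})|\ge3r_{N_i}\}\ge\tfrac14 .$$

The coefficients converge to some $(\alpha,\beta)$, the error densities converge uniformly to some $f$, and the laws converge in total variation to some $P$. As a uniform limit of uniformly Lipschitz families, $f$ is uniformly equicontinuous in $u$.

The conditional densities of $Y$ therefore converge pointwise to $f(y-Z^T\alpha-\langle X,\beta\rangle\mid Z,X)$. Convergence in total variation identifies this limit as the conditional density under $P$. Along a subsequence, the conditional laws converge in total variation for almost every $(Z,X)$, so the quantile restriction passes to the limit. The remaining constraints are closed under these limits. Hence $P\in\mathcal P_I$.

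By the choice of the tolerances, $|\alpha_j(P)-\alpha_j(P^{(i)})|\le r_{N_i}$. The $N_i$-fold products of $P$ and $P^{(i)}$ are within $1/8$ in total variation. Thus $P\{|T_{N_i}-\alpha_j(P)|>r_{N_i}\}\ge1/8$ for every $i$. ∎
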